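# When the Linear Approximation Is Exact: A Sharp Threshold for Joint Chance Constraints with Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large operational problems require many uncertain constraints to hold together on the evidence of few samples. Wasserstein distributionally robust joint chance constraints with right-hand-side uncertainty (RHS-WDRJCC) model this requirement, but lead to hard mixed-integer programs. The linear approximation SFLA of Zhou et al. (2024) often matches the exact model in experiments, although the known a priori condition for exactness is only $\epsilon\le 1/N$, where $\epsilon$ is the risk level and $N$ the sample size. We prove that high dimension makes the approximation exact. Let $D$ be the effective number of independent priced constraints, and let $\Delta$ be the mean gap between the two worst observations of a constraint. For log-concave marginals, $\epsilon\le1/5$ and $\epsilon N\log N=o(D)$, the nonconvex model has the same optimal solutions as a deterministic model with shifted right-hand sides once the radius exceeds
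$$(1+o(1))\,\epsilon^2\Delta\Big(1+\sqrt{N\log N/D}\Big)^2 .$$
This threshold is sharp, including its constant. A distribution-free version covers arbitrary convex programs with independent blocks of constraints. In the log-concave regime above, any solution of the exact model that improves on SFLA, at any radius, violates the true chance constraint. Finally, on random instances that SFLA solves exactly, branch-and-bound needs exponentially many nodes even with all single-row cutting planes.

## 1. Introduction

Power system operators, carriers and production planners must keep many uncertain constraints satisfied at once, usually with a short history of data. Chance-constrained programming limits the probability that any of these constraints fails. Its distributionally robust version imposes the limit on every distribution close to the data:
$$\min_{x\in\mathcal X}\ c(x)\quad\text{s.t.}\quad \sup_{\mathbb P\in\mathcal F_N(\theta)}\mathbb P[\xi\notin\mathcal S(x)]\le\epsilon. \tag{1}$$
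Here $\mathcal X$ is compact, $c$ is continuous, and $\mathcal F_N(\theta)$ is the 1-Wasserstein ball of radius $\theta>0$ around the empirical distribution of i.i.d. samples $\xi_1,\dots,\xi_N$. We study the safety set
$$\mathcal S(x)=\{\xi\mid a_p^\top x\le b_p^\top\xi+d_p,\ p\in[P]\},$$
and call its $P$ inequalities *rows*.

Such problems are NP-hard in general (Luedtke et al. 2010, Xie and Ahmed 2020). Xie (2021) and Chen et al. (2024) gave exact mixed-integer programming (MIP) reformulations, and Ho-Nguyen et al. (2022) strengthened them. The standard convex substitute is the worst-case conditional value-at-risk (W-CVaR), which can be arbitrarily conservative (Chen et al. 2023). Much recent work aims to recover the lost cost, by bisection (Jiang and Xie 2025) or by sequential convex approximation (Wang et al. 2026). Shen and Jiang (2025) proved convexity when the ball is centered at a log-concave distribution, which excludes the empirical center used in (1).

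Zhou et al. (2024) introduced the Strengthened and Faster Linear Approximation (SFLA), a compact form of W-CVaR. In their unit commitment experiments it usually matched the exact optimal value within solver tolerance. It fell behind only when a high risk level, a large sample and a small radius occurred together, and the loss did not grow with the planning horizon. Existing theory does not account for this. The known sufficient conditions are that $\epsilon\le1/N$, or that the unknown exact optimum satisfies every sample (Chen et al. 2023, Corollary 2). A user therefore cannot tell in advance whether the MIP is worth solving. In a bilevel problem, the user cannot even tell whether SFLA describes the right follower.

This paper answers these questions for problems with many rows. Its main contributions are:

1. **Exactness.** Above an explicit radius, the exact model, SFLA and a model with only $P$ inequalities have the same optimal solutions with high probability (Theorem 1). The bound is nonasymptotic and allows dependent rows and integer decisions. Theorem 3 removes the restriction on dimension, for SFLA, at the cost of a logarithmic factor.
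2. **Sharpness.** The radius is a sharp threshold. When $D\gg N\log N$, it equals $\epsilon^2\Delta$ for all log-concave marginals (Theorem 2).
3. **Reliability.** In high dimension, the exact model can improve on SFLA only by overfitting (Theorem 4).
4. **Computation.** Branch-and-bound can need exponentially many nodes on instances that SFLA solves exactly (Theorem 5). We also obtain exact convex followers in bilevel problems, and conditions under which risk minimization and radius maximization have identical solutions.

Section 2 states the formulations and the data models. Section 3 presents the main results, Section 4 treats robustness maximization, and Section 5 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

Throughout, $\epsilon\in(0,1)$, $k:=\epsilon N>1$ (not rounded) and $\gamma:=\theta/\epsilon$. Using the dual norm $\|\cdot\|_*$, set
$$\zeta_{ip}=-\frac{b_p^\top\xi_i}{\|b_p\|_*},\qquad y_p(x)=\frac{d_p-a_p^\top x}{\|b_p\|_*},\qquad g_i(y)=\min_{p\in[P]}\,(y_p-\zeta_{ip}).$$
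Sample $i$ is safe exactly when $g_i(y(x))\ge0$. We write $\zeta_{(1)p}\ge\dots\ge\zeta_{(N)p}$ for the ordered data of row $p$, and $M_p=\zeta_{(1)p}$. For a fresh observation $\zeta$, the *true risk* of $y$ is $R(y)=\Pr[\zeta\not\le y]$.

### 2.1. Exact Reformulation

By Xie (2021, Corollary 2) and Chen et al. (2024), the constraint in (1) is equivalent to $y(x)\in\mathcal Y_{\rm Exact}$, where
$$\mathcal Y_{\rm Exact}=\Big\{y\ \Big|\ \exists\, s\ge0,\ r\ge0:\ \ ks-\sum_i r_i\ge k\gamma,\quad g_i(y)^+\ge s-r_i\ \ \forall i\Big\}. \tag{2}$$
Setting $r_i=s$ removes the constraint of sample $i$. We say that the sample is *discarded*. This option is the source of nonconvexity.

### 2.2. Convex Inner-Approximations

Replacing $g_i^+$ by $g_i$ in (2) gives a polyhedron $\mathcal Y_{\rm SFLA}$. It is the feasible region of SFLA with its default parameter $\kappa=\mathbf 1$, which needs only $O(kP)$ inequalities besides sign constraints (Zhou et al. 2024, Corollary 1). Fixing $r=0$ gives the robust scenario approximation studied by Xie (2021), which we call the *box model*:
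$$\mathcal Y_{\rm Box}=\{y\mid y\ge M+\gamma\mathbf 1\}\ \subseteq\ \mathcal Y_{\rm SFLA}\ \subseteq\ \mathcal Y_{\rm Exact}.$$

As a baseline, we determine when the last two sets coincide. A sum with fractional upper limit $k$ gives weight $k-\lfloor k\rfloor$ to term $\lfloor k\rfloor+1$.

**Proposition 1.** *$\mathcal Y_{\rm SFLA}=\mathcal Y_{\rm Exact}$ if and only if*
$$\theta\ge\theta_{\rm set}:=\max_p\frac1N\sum_{j=1}^{k}(M_p-\zeta_{(j)p}).$$

This condition becomes harder to meet as rows are added. For independent exponential rows of mean $\Delta$, we have $\theta_{\rm set}\ge(1-o(1))\epsilon\Delta\log P$ with probability tending to one as $k,P\to\infty$. We will see that the optimal solutions coincide at much smaller radii.

### 2.3. Data Models and Prices

Let $w$ be a probability vector of reference prices for the rows. Each of the following models defines row scales $\Delta_p$ and an *effective dimension* $D$. In both, put
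$$\Delta=\sum_pw_p\Delta_p,\qquad \bar w_p=w_p\max\{1,\Delta_p/\Delta\}.$$

**Model A (log-concave, weakly dependent rows).** The vector $w$ is deterministic and each $\zeta_p$ has a log-concave density. For some $\tau\ge1$ and all measurable $f_p\ge0$,
$$\mathbb E\prod_pf_p(\zeta_p)\le\prod_p\big(\mathbb Ef_p(\zeta_p)^\tau\big)^{1/\tau}. \tag{3}$$
Set $\Delta_p=\mathbb E[\zeta_{(1)p}-\zeta_{(2)p}]$ and $1/D=\tau\max_p\bar w_p$.

Inequality (3) holds in the following cases:

- The rows are independent and $\tau=1$.
- The vector $\zeta$ is Gaussian and $\tau$ is the largest eigenvalue of its correlation matrix (Chen, Dafnis and Paouris 2015, Theorem 1).
- The rows are functions of independent sources, each affecting at most $\tau$ rows (Finner 1992).

Equal weights and scales give $D=P/\tau$. The scale $\Delta_p$ equals the mean for an exponential row, and equals $1/(N+1)$ for a uniform row on $[0,1]$.

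**Model B (arbitrary independent blocks).** The rows are partitioned into independent blocks, such as time periods. The marginals are continuous, and the law within each block is otherwise arbitrary. The vector $w$ may be any measurable function of $M$. Set
$$\Delta_p=\max_{1\le j<k}\frac{M_p-\zeta_{(j+1)p}}{j},\qquad \frac1D=\max_{\text{blocks}}\ \sum_{p\in\text{block}}\bar w_p .$$
These quantities are computed directly from the data.

To allow the actual prices to differ from $w$, fix $\chi\ge1$ and let
$$\Lambda=\{\lambda\ge0\mid \mathbf 1^\top\lambda=1,\ \lambda\le\chi w\}.$$
Let $\mathcal Y$ be $\mathcal Y_{\rm Box}$ or $\mathcal Y_{\rm SFLA}$, and suppose that $v=\min\{c(x)\mid x\in\mathcal X,\ y(x)\in\mathcal Y\}$ is finite. The program *has prices in $\Lambda$ at $\mathcal Y$* if every $x\in\mathcal X$ with $c(x)\le v$ satisfies
$$\lambda^\top y(x)\le\min_{y\in\mathcal Y}\lambda^\top y\quad\text{for some }\lambda\in\Lambda. \tag{4}$$

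For a convex program, a Lagrange multiplier $\mu\ge0$ of the rows satisfies $c(x)-\mu^\top y(x)+\min_{y\in\mathcal Y}\mu^\top y\ge v$ on $\mathcal X$. Hence (4) holds when $\mu/\mathbf 1^\top\mu\in\Lambda$. If $\mu=0$, all three optimal values agree trivially.

For a mixed-integer convex program, it suffices that each integer assignment has such a multiplier. For example, suppose that extra margin can always be bought and that its marginal cost in each row lies in $[\underline c,\bar c]$. Then uniform $w$ and $\chi=\bar c/\underline c$ work.

## 3. Exactness of the Linear Approximation

### 3.1. Derivation and Main Results

Discarding one sample raises the required margin of every row from $\gamma$ to $\gamma k/(k-1)$, at a cost of about $\gamma/k$. It relaxes only the rows in which that sample is the worst, which saves $\Delta/N$ on average. These effects balance at $\theta=\epsilon^2\Delta$. The best sample to discard saves more than the average, as the fullest bin does in a balls-into-bins experiment (Raab and Steger 1998).

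A proof must also control exponentially many discarded sets, each combined with arbitrary partial relaxations $0<r_i<s$. The next theorem shows that these barely move the threshold. For $\beta\in(0,1)$, define
$$\rho=\frac{N\log(4N/\beta)}{D}.$$

**Theorem 1.** *Under Model A or B, the following holds with probability at least $1-\beta$. Suppose that $\chi\epsilon\le1/5$ and $\delta:=5\chi\epsilon\rho\le4/5$. Then for every $\lambda\in\Lambda$ and every*
$$\theta>\theta_0:=\frac{\chi\,\epsilon^2\Delta\,(1+\sqrt\rho)^2}{1-\delta},$$
*each $y\in\mathcal Y_{\rm Exact}$ with $\lambda^\top y\le\lambda^\top M+\gamma$ belongs to $\mathcal Y_{\rm Box}$. With $\mathcal Y_{\rm SFLA}$ in place of $\mathcal Y_{\rm Exact}$, this holds for every $\theta>0$.*

**Corollary 1.** *On the event and under the conditions of Theorem 1, let $\theta>\theta_0$. For every program with prices in $\Lambda$ at $\mathcal Y_{\rm Box}$, the exact model, SFLA and the box model have the same optimal solutions.*

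In Model B no prior knowledge of prices is needed. The box model depends on the data only through $M$. For any convex program with a nonzero multiplier, one may therefore take $w$ to be the normalized multiplier and $\chi=1$. One solve of the box model then yields both a solution and a test of its global optimality. The probability of a false certificate is at most $\beta$.

For example, $N=100$, $\epsilon=\beta=0.05$, $D=1000$ and $\chi=1$ give exactness for all margins $\gamma\ge\Delta/4$.

The threshold cannot be lowered.

**Theorem 2.** *Consider Model A and the objective $w^\top y$. Let $N\to\infty$ with $\epsilon\le1/5$, $k\to\infty$ and $k\log N/D\to0$. Assume that either*

*(a) $N\log N/D\to0$, or*

*(b) the rows are i.i.d. exponential, $w$ is uniform, and $D=P\ge N^{1-o(1)}$.*

*Put*
$$\theta_c=\epsilon^2\Delta\Big(1+\sqrt{N\log N/D}\Big)^2 .$$
*For each fixed $\eta\in(0,1)$, with probability tending to one, the minima over $\mathcal Y_{\rm SFLA}$ and $\mathcal Y_{\rm Exact}$ are equal for all $\theta\ge(1+\eta)\theta_c$ and different for all $\theta\le(1-\eta)\theta_c$.*

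For fixed $\Delta$, the threshold increases with $\epsilon$ and $N$ and decreases with $D$. This is the pattern reported by Zhou et al. (2024). The scale $N\log N$ also governs the collapse of support vector machines to interpolation (Hsu et al. 2021), although both problems there are convex.

When the dimension is too small for the box model, SFLA still has a guarantee of the same form.

**Theorem 3.** *Under Model A or B, with no restriction on $\epsilon$ or $\rho$, the following holds with probability at least $1-\beta$. For every $\lambda\in\Lambda$ and every*
$$\theta\ge\frac{\chi\,\epsilon^2\Delta\,(1+\sqrt\rho)^2}{1-\epsilon}\,(1+\log k),$$
*all minimizers of $\lambda^\top y$ over $\mathcal Y_{\rm Exact}$ lie in $\mathcal Y_{\rm SFLA}$. Hence SFLA and the exact model have the same optimal solutions for every program with prices in $\Lambda$ at $\mathcal Y_{\rm SFLA}$.*

### 3.2. Key Properties and Practical Relevance

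#### 3.2.1. Reliability Implies Exactness

The radius is meant to deliver a true risk of at most $\epsilon$. In high dimension, this goal is incompatible with any saving from nonconvexity.

**Theorem 4.** *Consider Model A with $\chi$ fixed, $N\to\infty$ and $k\log N/D\to0$. Assume that either*

*(a) $\chi=1$ and $\epsilon\le1/5$, or*

*(b) $\epsilon\le1/(30\chi^4)$ and $\Delta_p\ge\Delta/\chi$ for all $p$.*

*With probability tending to one, the following holds for all $\theta>0$ and $\lambda\in\Lambda$ simultaneously. Every $y\in\mathcal Y_{\rm Exact}\setminus\mathcal Y_{\rm Box}$ with $\lambda^\top y\le\lambda^\top M+\gamma$ satisfies*
$$R(y)\ \ge\ 1-\exp\Big(-\frac{D}{200\chi^4N}\Big)\ >\ \epsilon .$$

Thus, in a program with prices in $\Lambda$ at $\mathcal Y_{\rm Box}$, every feasible solution of (1) that is cheaper than the box solution violates the true chance constraint. If $D/N\to\infty$, its true risk tends to one. The statement is uniform in $\theta$, so it covers radii chosen by cross-validation. It also covers every solution method, exact or heuristic.

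#### 3.2.2. Computational Tractability

In our notation, the strengthened MIP of Ho-Nguyen et al. (2022) has the shared constraints
$$z\in\{0,1\}^N,\quad \sum_iz_i\le k,\quad 0\le r_i\le s,\quad ks-\sum_ir_i\ge k\gamma,\quad s-r_i\le\bar s(1-z_i). \tag{5}$$
We have added $r_i\le s$, which Lemma 1 permits, and we take any big-M constant $\bar s\ge2\gamma$. With $q_p=\zeta_{(\lfloor k\rfloor+1)p}$, row $p$ contributes
$$y_p\ge q_p+s,\qquad y_p\ge\zeta_{ip}-(\zeta_{ip}-q_p)z_i+s-r_i\quad\text{whenever }\zeta_{ip}>q_p. \tag{6}$$

Consider a solver that knows the optimal value and branches on the variables $z_i$ by any rule. At each node, and for each $p$, it imposes the convex hull of the mixed-integer solutions of (5), (6) and the current fixings. This relaxation contains every cut derived from a single row, including mixing inequalities. A node is closed when its bound reaches the optimal value.

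**Theorem 5.** *Let the $\zeta_{ip}$ be i.i.d. uniform on $[0,1]$, and let the objective be $\frac1P\sum_py_p$. Fix $\epsilon\le1/5$ and let $N\to\infty$ with $P/(N\log N)\to\infty$. Let $\theta=C\epsilon^2\Delta$, where $\Delta=1/(N+1)$ and $2\le C\le k/264$. With probability tending to one, SFLA is exact and every such branch-and-bound tree has at least*
$$2^{\lfloor\min\{k/8,\ N/(132C)\}\rfloor}$$
*leaves.*

For constant $C$ this is $2^{\Omega(N)}$. The separation persists at reliable radii. Taking $\gamma=\Delta\log P$ gives
$$\mathbb E\,R(M+\gamma\mathbf 1)\le \frac{P(1-\gamma)^{N+1}}{N+1}\le\frac1{N+1},$$
and for $P$ polynomial in $N$ the tree still has $2^{\Omega(N/\log N)}$ leaves.

#### 3.2.3. Bilevel Problems

Once $w$ and $\chi$ are chosen, the event in Theorem 1 does not depend on the program. Suppose that a convex follower subject to an RHS-WDRJCC has prices in $\Lambda$ at $\mathcal Y_{\rm Box}$ for every leader decision. Corollary 1 then identifies its exact optimal responses with those of the box model, for all leader decisions at once. The optimality conditions of the box model give an exact single-level description of these responses, in which the chance constraint contributes $P$ complementarity pairs.

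## 4. Robustness Maximization

Zhou et al. (2024) also fix a cost budget $c_{\max}$ and optimize robustness over $\mathcal X'=\{x\in\mathcal X\mid c(x)\le c_{\max}\}$. *Risk minimization* minimizes $\epsilon\le\epsilon_{\max}$ at the radius $\theta_{\min}>0$. *Radius maximization* maximizes $\theta\ge\theta_{\min}$ at the risk level $\epsilon_{\max}$. They proved that the two problems have the same feasible decisions. In high dimension, the exact versions also have the same optimal decisions.

Let $\mathcal X'$ be nonempty and convex, and consider the margin problem
$$\gamma^*=\max\{t\mid x\in\mathcal X',\ y(x)\ge M+t\mathbf 1\}. \tag{7}$$
By the minimax theorem, some probability vector $\lambda^*$ satisfies $\lambda^{*\top}y(x)\le\lambda^{*\top}M+\gamma^*$ on $\mathcal X'$. In Model B one may take $w=\lambda^*$.

**Corollary 2.** *Suppose that the event and conditions of Theorem 1 hold at $\epsilon=\epsilon_{\max}$. Suppose also that $\lambda^*\in\Lambda$, $\epsilon_{\max}\gamma^*>\theta_0$ and $\epsilon_{\max}\gamma^*\ge\theta_{\min}$. Then the exact maximum radius is $\epsilon_{\max}\gamma^*$ and the exact minimum risk is $\theta_{\min}/\gamma^*$. The optimal decisions of both problems are precisely those of (7).*

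## 5. Conclusion

When prices are spread over many weakly dependent rows, an RHS-WDRJCC can be solved exactly by shifting each right-hand side to its worst observation plus $\theta/\epsilon$. We located the radius at which this begins. We also showed that cheaper solutions of the exact model are unreliable, and that branch-and-bound can take exponential time to confirm the simple solution.

The results have limits. They are weak when a few rows carry most of the price or when one common factor drives all rows, since $D$ is then small. Sharpness is proved only in the settings of Theorem 2, and we do not know whether the factor $1+\log k$ in Theorem 3 is needed. The agreement with the experiments of Zhou et al. (2024) is qualitative, as we have not evaluated $D$ for their test systems.

## Appendix. Proofs

Under either model, no row has ties almost surely. For a proper subset $B\subset[N]$, define
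$$M_p(B)=\max_{i\notin B}\zeta_{ip},\qquad X_p(B)=M_p-M_p(B),\qquad G_\lambda(B)=\sum_p\lambda_pX_p(B).$$
Thus $G_\lambda(B)$ is the saving from deleting $B$. For disjoint $I$ and $J$, define
$$\ell_p(I,J)=\big|\{i\in J\mid\zeta_{ip}>M_p(I\cup J)\}\big|,\qquad L_\lambda(I,J)=\sum_p\lambda_p\ell_p(I,J).$$

We need four lemmas. The first is a variant of the quantile normalization of Ho-Nguyen et al. (2022) and Zhou et al. (2024).

**Lemma 1.** *A point $y$ lies in $\mathcal Y_{\rm Exact}$ if and only if the $k$ smallest values of $g_i(y)^+$ sum to at least $k\gamma$. In that case there are $s>0$ and $r\in[0,s]^N$ such that, with $A=\{i\mid r_i>0\}$ and $I=\{i\mid r_i=s\}$,*
$$|A|<k,\qquad ks-\sum_ir_i\ge k\gamma,\qquad y_p\ge\zeta_{ip}+s-r_i\quad\forall i\notin I,\ p\in[P]. \tag{8}$$
*The same holds for $\mathcal Y_{\rm SFLA}$, with $g_i$ in place of $g_i^+$, with $I=\emptyset$, and without the bound $r_i\le s$.*

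*Proof.* The concave function $s\mapsto ks-\sum_i(s-g_i^+)^+$ is maximized at the $\lceil k\rceil$-th smallest $g_i^+$. Its maximum is the sum of the $k$ smallest values. Take this $s$ and $r_i=(s-g_i^+)^+$. Then $|A|\le\lceil k\rceil-1$, and $\gamma>0$ forces $s>0$. If $i\notin I$, then $g_i^+>0$, so $g_i=g_i^+\ge s-r_i$. For $\mathcal Y_{\rm SFLA}$, use $g_i$ throughout. ∎

We use the following standard facts. If a density $f$ is log-concave, so are its distribution function $F$ and $1-F$, and convolution preserves log-concavity (Prékopa 1973). A nonnegative variable $Z$ with log-concave density satisfies $\mathbb EZ^n\le n!\,(\mathbb EZ)^n$ for all $n\ge1$ (Barlow et al. 1963).

**Lemma 2.** *In Model A, let row $p$ have distribution function $F$, and put $h_p(t)=\int_t^\infty(1-F^{N-1})$.*

*(i) If $1\le|B|=b<N$, then $\mathbb EX_p(B)\le\Delta_p\,b/(N-b)$. Also, $X_p(B)>0$ with probability $b/N$, and given this event it has a log-concave density.*

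*(ii) $\mathbb Eh_p(M_p)\ge\dfrac{(N-1)^2}{N(2N-1)}\Delta_p$.*

*(iii) For all $t$, $\ \frac14\Delta_p\big(1-F(t)^{N-1}\big)^2\le h_p(t)\le N\Delta_p\log\big(1/F(t)\big)$.*

*Proof.* Let $K(v)=f(F^{-1}(v))$. Log-concavity of $F$ and $1-F$ means that
$$\psi(v):=v/K(v)\ \text{ is nondecreasing},\qquad (1-v)/K(v)\ \text{ is nonincreasing}. \tag{9}$$
Put $\omega_1(v)=v^{N-2}(1-v)$. Then $\Delta_p=N\int F^{N-1}(1-F)=N\int_0^1\omega_1\psi$. Hence the $\omega_1$-weighted average of $\psi$ is $(N-1)\Delta_p$. For a weight $\omega\ge0$, Chebyshev's association inequality gives
$$\int_0^1\omega\psi\le(N-1)\Delta_p\int_0^1\omega\quad\text{if }\omega/\omega_1\text{ is nonincreasing}, \tag{10}$$
and the reverse inequality if $\omega/\omega_1$ is nondecreasing.

(i) We have $\mathbb EX_p(B)=\int(F^{N-b}-F^N)=\int_0^1\omega\psi$ with $\omega=v^{N-b-1}-v^{N-1}$. Here $\omega/\omega_1=1+v^{-1}+\dots+v^{1-b}$ and $\int_0^1\omega=b/(N(N-b))$. So (10) gives the bound.

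Next, $X_p(B)$ is the positive part of $\max_{i\in B}\zeta_{ip}-\max_{i\notin B}\zeta_{ip}$. The two maxima are independent and have log-concave densities of the form $nF^{n-1}f$. Their difference is therefore log-concave. It is positive with probability $b/N$ by symmetry.

(ii) We have $\mathbb Eh_p(M_p)=\int F^N(1-F^{N-1})$. Apply the reverse of (10) with $\omega=v^{N-1}-v^{2N-2}$.

(iii) Fix $u=F(t)\in(0,1)$. Split $\Delta_p=N\int_0^1v^{N-1}(1-v)/K(v)\,dv$ at $u$ and use (9) on each part:
$$\Delta_pK(u)\ge u^N(1-u)+Nu\int_u^1v^{N-2}(1-v)\,dv=\frac{u-u^N}{N-1}.$$
Thus $1-F^{N-1}\le(N-1)\Delta_pf/F$. Integration gives the upper bound.

For the lower bound, let $H=F^{N-1}$ and $\tilde K(v)=H'(H^{-1}(v))$. The density $H'$ is log-concave, so (9) holds for $\tilde K$. It implies $\tilde K(v)\ge v(1-v)\tilde K(u)$ for all $u,v\in(0,1)$. The reverse of (10) with $\omega=v^{N-2}-v^{2N-3}$ now gives
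$$\frac{\Delta_p}2\le\int H(1-H)=\int_0^1\frac{v(1-v)}{\tilde K(v)}\,dv\le\frac1{\tilde K(u)}.$$
So $H'\le2/\Delta_p$, and $h_p(t)\ge\int_0^\infty\big(1-H(t)-2x/\Delta_p\big)^+dx=\frac14\Delta_p(1-H(t))^2$. ∎

In Model B, we condition from now on upon the unordered set of $N$ observations in each block. This fixes $M$, $w$, $\Delta_p$ and $D$. The assignments of these observations to the sample labels are then independent uniform permutations, one for each block.

**Lemma 3.** *Let $\alpha$ be either $w$ or $(w_p\Delta_p/\Delta)_p$. Let $Z_p\ge0$ be a function of $(\zeta_{1p},\dots,\zeta_{Np})$, and let $u,x>0$.*

*(i) If $\log\mathbb Ee^{tZ_p}\le ut/(1-t)$ for all $p$ and all $t\in[0,1)$, then*
$$\Pr\Big[\sum_p\alpha_pZ_p>(\sqrt u+\sqrt x)^2\Big]\le e^{-Dx}.$$

*(ii) If $\mathbb EZ_p^2\le2$ for all $p$, then*
$$\Pr\Big[\sum_p\alpha_p(Z_p-\mathbb EZ_p)\le-x\Big]\le e^{-Dx^2/4}.$$

*Proof.* We claim that for every real $t$,
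$$\log\mathbb E\exp\Big(tD\sum_p\alpha_pZ_p\Big)\le D\sum_p\alpha_p\log\mathbb Ee^{tZ_p}. \tag{11}$$
In Model A, (3) extends to functions of all $N$ observations of a row, by integrating out one sample at a time. Since $\tau D\alpha_p\le1$, Jensen's inequality gives $(\mathbb Ee^{t\tau D\alpha_pZ_p})^{1/\tau}\le(\mathbb Ee^{tZ_p})^{D\alpha_p}$, and (11) follows. In Model B, the numbers $D\alpha_p$ sum to at most one in each block. Hölder's inequality within blocks and independence across blocks give (11).

For (i), apply Markov's inequality with $t=\sqrt x/(\sqrt u+\sqrt x)$. For (ii), use $\mathbb Ee^{-tZ_p}\le\exp(-t\,\mathbb EZ_p+t^2)$ with $t=x/2$. ∎

**Lemma 4.** *With probability at least $1-\beta$, the following holds for all $\lambda\in\Lambda$ and all disjoint $I,J$ whose union $B$ has size $b<k$:*
$$G_\lambda(B)\le\chi\Delta(1+\sqrt\rho)^2\frac b{N-b},\qquad L_\lambda(I,J)\le\chi\frac{\big(\sqrt{|J|}+\sqrt{b\rho}\big)^2}{N-b}. \tag{12}$$

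*Proof.* Since $\lambda\le\chi w$, it suffices to treat $\lambda=w$ without the factor $\chi$.

Fix $I$ and $J\ne\emptyset$, and put $u=|J|/(N-|I|)$ and $q=1-u$. The event $\ell_p(I,J)\ge n$ requires the $n$ largest observations outside $I$ to lie in $J$. It has probability at most $u^n$. A geometric variable $T$ on $\{1,2,\dots\}$ with success probability $q$ satisfies
$$\mathbb Ee^{tqT}=\frac q{e^{-tq}-1+q}\le\frac1{1-t}.$$
So $Z_p=q\,\ell_p(I,J)$ has $\mathbb Ee^{tZ_p}\le1+ut/(1-t)$. Apply Lemma 3(i) with $\alpha=w$ and $x=b\rho/N$. Except with probability $(\beta/4N)^b$,
$$L_w(I,J)\le\frac{N-|I|}{N-b}\left(\sqrt{\frac{|J|}{N-|I|}}+\sqrt{\frac{b\rho}N}\right)^2\le\frac{(\sqrt{|J|}+\sqrt{b\rho})^2}{N-b}.$$

For the first bound, let $B\ne\emptyset$, $u=b/N$ and $Z_p=(1-u)X_p(B)/\Delta_p$. In Model A, Lemma 2(i) shows that $Z_p$ is positive with probability $u$. Given this, it is log-concave with mean at most one, so its $n$-th moment is at most $n!$. Hence $\mathbb Ee^{tZ_p}\le1+ut/(1-t)$. In Model B, the same estimate follows from $X_p(B)\le\Delta_p\ell_p(\emptyset,B)$. Lemma 3(i) with $\alpha_p=w_p\Delta_p/\Delta$ and $x=b\rho/N$ gives the first bound, except with probability $(\beta/4N)^b$.

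Each set $B$ accounts for $2^b$ events. The total failure probability is at most
$$\sum_{b\ge1}\binom Nb\Big(\frac\beta{2N}\Big)^b\le e^{\beta/2}-1\le\beta. \qquad ∎$$

### Proof of Proposition 1

Let $\phi_p(t)=\sum_{j=1}^k(t-\zeta_{(j)p})^+$. This function is continuous, and strictly increasing where positive. By Lemma 1, every $y\in\mathcal Y_{\rm Exact}$ has $\phi_p(y_p)\ge N\theta$ for all $p$.

If $\theta\ge\theta_{\rm set}$, then $\phi_p(M_p)\le N\theta$ for all $p$. So $y\ge M$, all $g_i(y)$ are nonnegative, and $y\in\mathcal Y_{\rm SFLA}$.

Otherwise, some row $p$ admits $y_p<M_p$ with $\phi_p(y_p)=N\theta$. Take the other coordinates large. The $k$ smallest $g_i^+$ then sum to $N\theta$, while the $k$ smallest $g_i$ sum to less. ∎

### Proof of Theorem 1

Work on the event of Lemma 4. Let $y\in\mathcal Y_{\rm Exact}$ satisfy $\lambda^\top y\le\lambda^\top M+\gamma$. Take $s,r,A,I$ from Lemma 1, and put $m=|I|$.

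*Step 1: enlarge the discarded set.* For $i\notin B$, let
$$\pi_i(B)=\sum_{p:\ \zeta_{ip}=M_p(B)}\lambda_p$$
be the price carried by sample $i$ once $B$ is deleted. Start from $B=I$. While some $i\in A\setminus B$ has $\pi_i(B)\ge1/(k-m)$, add it to $B$. Let $B=I\cup J$ be the final set, with $j=|J|$ and $b=m+j$. Since $B\subseteq A$, we have $b<k$.

*Step 2: few samples are added.* When $i$ is added, each row counted in $\pi_i$ satisfies $\zeta_{ip}>M_p(I\cup J)$. Hence $L_\lambda(I,J)\ge j/(k-m)$. By (12),
$$\sqrt j\le\sqrt\sigma\,\big(\sqrt j+\sqrt{b\rho}\big),\qquad\text{where }\ \sigma:=\chi\frac{k-m}{N-b}\le\frac54\chi\epsilon\le\frac14 .$$
Therefore $j\le4\sigma\rho b\le\delta b$, that is, $b\le m/(1-\delta)$. Put $\gamma_0=\theta_0/\epsilon$. Using (12) again, together with $\epsilon\le1-\delta$,
$$G_\lambda(B)\le\frac{\chi\Delta(1+\sqrt\rho)^2\,m}{N(1-\delta)-m}=\frac{\gamma_0\,m}{k-\epsilon m/(1-\delta)}\le\frac{\gamma_0\,m}{k-m}.$$

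*Step 3: compare costs.* In each row, apply (8) to the sample that attains $M_p(B)$. Summing with weights $\lambda_p$ gives
$$\lambda^\top y\ge\lambda^\top M-G_\lambda(B)+s-\sum_{i\in A\setminus B}\pi_i(B)\,r_i .$$
Also by (8), $(k-m)s\ge k\gamma+\sum_{i\in A\setminus B}r_i$. Combining these estimates,
$$0\ \ge\ \lambda^\top(y-M)-\gamma\ \ge\ (\gamma-\gamma_0)\frac m{k-m}+\sum_{i\in A\setminus B}\Big(\frac1{k-m}-\pi_i(B)\Big)r_i .$$
Every term of the sum is positive by the stopping rule, and $\gamma>\gamma_0$. Hence $m=0$ and $A=B$. Step 2 then gives $B=\emptyset$. So $r=0$, and (8) yields $y\ge M+\gamma\mathbf 1$.

For $y\in\mathcal Y_{\rm SFLA}$ we have $m=0$ from the start, so the condition $\gamma>\gamma_0$ is not used. ∎

### Proof of Corollary 1

An optimal solution $x$ of the exact model or of SFLA costs at most the box value. By (4) and Theorem 1, $y(x)\in\mathcal Y_{\rm Box}$. Since the three feasible regions are nested, their optimal values and optimal solutions coincide. ∎

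### Proof of Theorem 2

Take $\beta=1/\log N$ and $\chi=1$, and put $\rho_0=N\log N/D$. Then $\rho\sim\rho_0$, $\delta\to0$ and $\theta_0\sim\theta_c$. Theorem 1 gives exactness above the threshold. It also shows that the SFLA value is $w^\top M+\gamma$ at every radius.

Let $G_i=G_w(\{i\})$. The point $M(\{i\})+\frac{k\gamma}{k-1}\mathbf 1$ lies in $\mathcal Y_{\rm Exact}$, with only sample $i$ discarded. It is cheaper than $w^\top M+\gamma$ when $\gamma<(k-1)G_i$. Since $k\to\infty$, it suffices to prove that, with probability tending to one,
$$N\max_iG_i\ge(1-o(1))\,\Delta\,(1+\sqrt{\rho_0})^2. \tag{13}$$
Let $S_p=\zeta_{(1)p}-\zeta_{(2)p}$. By passing to subsequences, assume that $\rho_0\to\rho_*\in[0,\infty]$.

*Case $\rho_*=0$.* This includes (a). The gap $S_p$ has the law of $X_p(\{1\})$ conditioned to be positive. By Lemma 2(i) it is log-concave, so $\mathbb ES_p^2\le2\Delta_p^2$. Since $D\to\infty$, Lemma 3(ii) gives $\sum_iG_i=\sum_pw_pS_p\ge(1-o(1))\Delta$, and (13) follows.

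In the remaining cases (b) holds, and we scale so that $\Delta=1$. The $S_p$ are then i.i.d. standard exponential. They are independent of the labels of the row maxima, which are i.i.d. uniform on $[N]$.

*Case $\rho_*=\infty$.* We have $P\max_iG_i\ge\max_pS_p\ge(1-o(1))\log P$. Since $P\ge N^{1-o(1)}$, this gives (13).

*Case $0<\rho_*<\infty$.* Extend the rows to an infinite i.i.d. sequence and keep the first $P'$, where $P'$ is an independent Poisson variable with mean $P-P^{2/3}$. Let $T_i$ be the sum of $S_p$ over the kept rows whose maximum is sample $i$. With probability tending to one, $P'\le P$, and then $PG_i\ge T_i$ for all $i$.

The $T_i$ are independent compound Poisson variables with intensity $\mu\sim P/N\sim(\log N)/\rho_*$. Their log-moment generating function is $\mu t/(1-t)$. By Cramér's theorem, for fixed $z>1$,
$$\Pr[T_i\ge\mu z]=\exp\big(-(1+o(1))\,\mu(\sqrt z-1)^2\big).$$
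For $z=(1+\sqrt{\rho'})^2$ with $0<\rho'<\rho_*$, this equals $N^{-\rho'/\rho_*+o(1)}$. So some $T_i$ is at least $\mu z$ with probability tending to one. Letting $\rho'\uparrow\rho_*$ proves (13). ∎

### Proof of Theorem 3

Put $\gamma_1=\chi\epsilon\Delta(1+\sqrt\rho)^2/(1-\epsilon)$. On the event of Lemma 4, $G_\lambda(B)\le\gamma_1|B|/k$ whenever $|B|<k$.

The set $\mathcal Y_{\rm Exact}$ is a finite union of polyhedra and is bounded below by (8), so minimizers exist. Let $y$ be one, and take $s,r,A,I$ from Lemma 1. If $I=\emptyset$, then $y\in\mathcal Y_{\rm SFLA}$. Suppose that $I\ne\emptyset$, and relabel so that
$$s=r_1\ge\dots\ge r_a>0=r_{a+1},\qquad a<k.$$
Let $\bar r_j$ be the average of $r_1,\dots,r_j$. We claim that
$$\bar r_j-r_{j+1}\le\gamma_1\qquad\text{for }1\le j\le a. \tag{14}$$

Put $t=r_{j+1}$ and $B=[j]$. If $t=s$, the claim is trivial. Otherwise $I\subseteq B$, so (8) gives $y\ge M(B)+(s-t)\mathbf 1$. Truncate $r$ at level $t$ by setting
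$$d=\frac jk(\bar r_j-t),\qquad r_i'=\min\{r_i,t\},\qquad s'=s-d,\qquad y'=y+X(B)-d\mathbf 1 .$$
Then $ks'-\sum_ir_i'=ks-\sum_ir_i\ge k\gamma$. For $i\in B$, we have $y_p'\ge M_p+s'-t\ge\zeta_{ip}+s'-r_i'$. For $i\notin B$, we have $y_p'\ge y_p-d\ge\zeta_{ip}+s'-r_i'$. Hence $y'\in\mathcal Y_{\rm SFLA}$. Minimality of $y$ gives $d\le G_\lambda(B)\le\gamma_1j/k$, which is (14).

Now $\bar r_a\le\gamma_1$, and $\bar r_j-\bar r_{j+1}=(\bar r_j-r_{j+1})/(j+1)\le\gamma_1/(j+1)$. Summing,
$$s=\bar r_1\le\gamma_1\sum_{j=1}^a\frac1j\le\gamma_1(1+\log k)\le\gamma .$$
This contradicts $ks\ge k\gamma+r_1>k\gamma$.

Finally, let $x$ be an exact optimal solution of a program with prices in $\Lambda$ at $\mathcal Y_{\rm SFLA}$. By (4) and the first part, $y(x)$ minimizes $\lambda^\top y$ over $\mathcal Y_{\rm Exact}$ for some $\lambda\in\Lambda$. Hence $y(x)\in\mathcal Y_{\rm SFLA}$. ∎

### Proof of Theorem 4

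Take $\beta=1/N$ and work on the event of Lemma 4. Then $D\to\infty$, $\delta\to0$ and $\epsilon(1+\sqrt\rho)^2=\epsilon+o(1)$. All error terms below are uniform in $\theta$, $\lambda$ and $y$. Let $y$ be as in the statement, and assume $R(y)<1$.

*Step 1: $y$ is close to $M$.* Since $y\notin\mathcal Y_{\rm Box}$, Theorem 1 forces $\gamma\le\chi\Delta(\epsilon+o(1))$. By (8), $y\ge M(A)$ with $|A|<k$. So (12) gives $\lambda^\top(M-y)^+\le\chi\Delta(\frac54\epsilon+o(1))$. Together with $\lambda^\top(y-M)\le\gamma$, this yields
$$\lambda^\top(y-M)^+\le\chi\Delta\big(\tfrac94\epsilon+o(1)\big).$$

*Step 2: relate this to the true risk.* Let $F_p$ be the distribution function of row $p$. Apply (3) to the indicators of $\zeta_p\le y_p$, and use $\tau Dw_p\Delta_p\le\Delta$. This gives
$$\sum_pw_p\Delta_p\log\frac1{F_p(y_p)}\le\frac\Delta D\log\frac1{1-R(y)}.$$
Each $h_p$ is nonincreasing and 1-Lipschitz, so $h_p(M_p)\le h_p(y_p)+(y_p-M_p)^+$. By Lemma 2(iii) and Step 1,
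$$\sum_p\lambda_ph_p(M_p)\le\chi\Delta\Big(\frac94\epsilon+o(1)+\frac ND\log\frac1{1-R(y)}\Big). \tag{15}$$

*Step 3: bound the left side from below.* In case (a), $\lambda=w$. By Lemma 2(iii), $h_p(M_p)/\Delta_p$ is at most $-\log F_p(M_p)^N$, which is standard exponential. Lemmas 2(ii) and 3(ii) then show that the left side of (15) is at least $(\frac12-o(1))\Delta$ with probability tending to one.

In case (b), let $U_p=1-F_p(M_p)^{N-1}$. Its law does not depend on $p$ and tends to the uniform law on $[0,1]$. Hence $\mathbb E(\chi^{-2}-U_p^2)^+\to\frac23\chi^{-3}$. Apply Lemma 3(ii) to $\min\{U_p^2,\chi^{-2}\}$. With probability tending to one, every $\lambda\in\Lambda$ satisfies
$$\sum_p\lambda_pU_p^2\ge\chi^{-2}-\chi\sum_pw_p(\chi^{-2}-U_p^2)^+\ge\frac1{3\chi^2}-o(1).$$
By Lemma 2(iii) and $\Delta_p\ge\Delta/\chi$, the left side of (15) is at least $\big(\frac1{12\chi^3}-o(1)\big)\Delta$.

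In both cases, (15) and the bound on $\epsilon$ give
$$\frac ND\log\frac1{1-R(y)}\ge\frac1{120\chi^4}-o(1).$$
This proves the first inequality of the theorem. The second follows from $D/(\epsilon N)\to\infty$ and $\epsilon\le1/5$. ∎

### Proof of Theorem 5

By Theorem 2(a) and its proof, with probability tending to one SFLA is exact and the optimal value is $v^*=\frac1P\sum_pM_p+\gamma$. Put
$$d=\big\lfloor\min\{k/8,\ N/(132C)\}\big\rfloor,\qquad T=\lfloor32C\rfloor+1 .$$
Then $65\le T\le33C\le k/8$ and $d\le N/(4T)$. As in the argument of Jeroslow (1974), it suffices to show that no node of depth at most $d$ can be closed.

*Two properties of the data.* The variable $M_p-\zeta_{(T+1)p}$ has a beta distribution with mean $T\Delta$ and variance at most $T\Delta^2$. It is below $T\Delta/2$ with probability at most $4/T<1/16$. Also, the number of rows in which a given sample is among the $T$ largest is binomial with mean $PT/N\gg\log N$. By Chernoff bounds, with probability tending to one:

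- at least $3P/4$ rows have $M_p-\zeta_{(T+1)p}\ge T\Delta/2$;
- every sample is among the $T$ largest in at most $2PT/N$ rows.

*A point of the relaxation.* Consider a node that fixes $z_i=0$ on $Z_0$ and $z_i=1$ on $Z_1$, where $|Z_0|+|Z_1|\le d$. Put
$$m=\lfloor k/2\rfloor,\qquad m'=m-|Z_1|,\qquad s=\frac{k\gamma}{k-m}\le2\gamma .$$
For row $p$, place the unfixed samples on a cycle in decreasing order of $\zeta_{ip}$. Let $I_p$ be the union of $Z_1$ and a uniformly random arc of $m'$ consecutive samples. The choice
$$z=\mathbf 1_{I_p},\qquad r=sz,\qquad y_p=M_p(I_p)+s$$
satisfies (5), (6) and the fixings. Every unfixed sample lies in the arc with the same probability, so the mean of $(z,r,s)$ does not depend on $p$. Averaging over the arcs therefore gives a single point that lies in all $P$ convex hulls.

*Its cost.* The arc contains the first $T$ unfixed samples with probability at least $(m'-T+1)/N\ge\epsilon/4$. At most $2dPT/N\le P/2$ rows have a member of $Z_0$ among their $T$ largest samples. So in at least $P/4$ rows, the mean of $X_p(I_p)$ is at least $(\epsilon/4)(T\Delta/2)$. The node bound is therefore at most
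$$\frac1P\sum_pM_p+2\gamma-\frac{\epsilon T\Delta}{32}<v^*,$$
because $\gamma=C\epsilon\Delta$ and $T>32C$. ∎

### Proof of Corollary 2

The bounds (12) at $\epsilon_{\max}$ imply those at every smaller $\epsilon$, with the same $\Delta$ and $\rho$. The quantity $\gamma_0=\theta_0/\epsilon$ is increasing in $\epsilon$, and the proof of Theorem 1 works for all $k>0$. So its conclusion holds whenever $0<\epsilon\le\epsilon_{\max}$ and $\theta/\epsilon\ge\gamma^*$.

Let $x\in\mathcal X'$ be feasible for (1) at such a pair $(\epsilon,\theta)$. Then $\lambda^{*\top}y(x)\le\lambda^{*\top}M+\theta/\epsilon$, and therefore $y(x)\ge M+(\theta/\epsilon)\mathbf 1$. Hence $\theta/\epsilon=\gamma^*$ and $x$ solves (7). Conversely, every solution of (7) is feasible whenever $\theta/\epsilon=\gamma^*$.

The value $\epsilon=0$ is infeasible for $\theta>0$. Both robustness problems thus maximize $\theta/\epsilon$ with one of the two parameters fixed, and the claims follow. ∎
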